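# Knowledge Distillation of Joint Uncertainty Needs Cubic Width in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian distillation replaces a deep ensemble by one student network, which outputs the mean and the factor loadings of a Gaussian process. We determine how wide the student's first layer must be. The teachers are scalar one-hidden-layer ReLU networks of path norm at most one on a cube, and the observation noise has unit variance. The target is the Gaussian process with the teachers' mean and covariance. The error is the root mean squared Hellinger distance on a random batch of $k$ test inputs.

For $k=1$, width $O(\epsilon^{-2})$ gives error $\epsilon$. For every $k\ge2$ and small $\epsilon$, the required width is $\Theta((k/\epsilon)^3)$ in the worst case over ensembles, batch distributions and input dimensions. The lower bound allows arbitrary computation after the first layer and infinitely many latent factors. The extra factor arises because the student's predictions must come from a single stochastic process: without this requirement, width $O((k/\epsilon)^2)$ suffices. For $k=2$, the cubic law also holds for non-Gaussian students that target the ensemble's exact predictive distribution.

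## 1 Introduction

A deep ensemble expresses uncertainty through the disagreement among its members [1], but every member must be stored and evaluated. Knowledge distillation [2] reduces this cost by training a smaller student. To retain the disagreement, one can give the student several heads [3] or let it output a distribution [4].

Park, Lee, Shin, Ohn and Kim [5] proposed *Gaussian distillation*. Their deep latent factor (DLF) model is the random function $\mu(\cdot)+\Phi(\cdot)^\top Z$, where $Z\sim\mathcal N_q(0,\mathbb I_q)$ and one network computes $(\mu,\Phi)$. They bound the Hellinger error at a fixed set of design points and transfer the bound to one new input. They also observe that the size of this student, unlike that of its competitors, is not proportional to the size of the ensemble.

These results do not say how small the student can be. The question matters most for *joint* predictions at several new inputs. Such predictions are needed to compare options and to make sequential decisions [6], and they are what a covariance function provides beyond a variance function. By Maurey's lemma [7, 8], a shallow teacher of bounded norm can be compressed to $O(\epsilon^{-2})$ nodes in any dimension, and so can the average of any number of such teachers. One might expect a shared body to capture their covariance at the same cost.

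We show that it cannot. Throughout, the teachers are scalar one-hidden-layer ReLU networks of path norm at most one on $[-1,1]^d$, and the noise variance is one. The *width* $W$ of a student is the number of linear features of the input that it reads. We prove four results.

- For $k\ge2$ and small $\epsilon$, we construct ensembles of $2N$ members, for $k/\epsilon\le N\le(k/\epsilon)^2$, together with a distribution of test batches, in dimension $Nk/\epsilon$. Every Gaussian student with error $\epsilon$ on them has width $\Omega(Nk/\epsilon)$, whatever its depth, weights and latent dimension. This order is optimal (Theorem A.1).
- With $n$ sampled teachers, $q$ latent factors, $k\ge2$ and $d$ at least a constant multiple of $W$, the minimax squared Hellinger risk under the worst batch distribution is of order
$$\min\Big\{1,\;k^2\Big(\frac1n+\frac1q+\frac1{W^{2/3}}\Big)\Big\}.$$
A one-hidden-layer DLF model attains it (Theorem A.2).
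- The term $W^{-2/3}$ improves to $W^{-1}$ when $k=1$. It also improves for every $k$ if the predictions on different batches need not be consistent (Theorem A.3).
- For $k=2$ and the same range of $d$, the worst-case squared error remains of order $W^{-2/3}$ when the student may be any random function and the target is the exact ensemble prediction (Theorem A.4).

## 2 Preliminaries

### 2.1 Joint prediction uncertainty

**Teachers.** Let $\mathcal B_d$ be the set of finite networks
$$f(x)=\sum_l a_l\,(w_l^\top x+b_l)_+,\qquad \sum_l|a_l|\,(\|w_l\|_1+|b_l|)\le1,\qquad x\in[-1,1]^d .$$
The constrained sum is the path norm, and it implies $|f|\le1$. A *teacher law* $\Pi$ is a distribution on such networks. An *ensemble* is a uniform distribution on finitely many of them.

Let $\mu_*$ and $\Sigma_*$ be the mean and covariance functions of $\Pi$. On a batch $\mathcal D=(x_1,\dots,x_k)$, the target of Gaussian distillation is
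$$p_{*|\mathcal D}=\mathcal N_k\big(\mu_{*|\mathcal D},\ \Sigma_{*|\mathcal D}+\mathbb I_k\big).$$
This is the noisy model of [5, Appendix G], with known noise variance equal to one. We do not assume that the teachers themselves are Gaussian.

**Students.** A *Gaussian student* of width $W\ge1$ and latent dimension $q\le\infty$ is a map
$$(\mu(x),\Phi(x))=\Psi(Ux),\qquad U\in\mathbb R^{W\times d},$$
where $\Psi:\mathbb R^W\to\mathbb R\times\mathbb R^q$ is any Borel function and $\mathbb R^\infty$ means $\ell^2$. This covers every feedforward DLF network with $W$ nodes in its first hidden layer. It also covers every such network with at most $W$ nonzero weights.

The student predicts the Gaussian law $p_{\mu,\Phi|\mathcal D}$ with mean $(\mu(x_u))_u$ and covariance $(\langle\Phi(x_u),\Phi(x_v)\rangle)_{u,v}+\mathbb I_k$. For a distribution $\nu$ of batches, its loss is
$$\mathcal L(\mu,\Phi;\Pi,\nu)=\mathbb E_{\mathcal D\sim\nu}\,h^2\big(p_{*|\mathcal D},p_{\mu,\Phi|\mathcal D}\big),\qquad h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2 .$$
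Error $\epsilon$ means $\mathcal L\le\epsilon^2$.

### 2.2 Review of earlier bounds

#### 2.2.1 Size of a student

The closest result is [5, Theorem G.2]. For $\beta$-Hölder means and loadings and a student with $S$ nonzero weights, its squared error bound contains the term $q(S/\log n)^{-2\beta/d}$. Our Gaussian targets satisfy that smoothness assumption with $\beta=1$, because the teachers are bounded and Lipschitz. In high dimension, however, this term hardly decreases with $S$. We identify the best dimension-free guarantee for new batches when the teachers are networks.

Shenouda et al. [9] extend Maurey's $W^{-1/2}$ rate to networks with many outputs, with a constant that depends on a vector-valued norm and on the number of outputs. Sarkar and Deka [10] derive a width-dependent loss floor for ordinary distillation from assumptions on sparse features and on how the student allocates its capacity. To our knowledge, no earlier result shows that joint uncertainty has a larger width exponent than the teachers themselves.

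#### 2.2.2 Related techniques

Our upper bound combines Maurey's sampling with the standard bias–variance calculation of nested Monte Carlo, where the cost $\epsilon^{-3}$ is familiar [11, 12]. A conflict between nonnegativity and unbiasedness also appears in [13]. Those results concern simulation procedures. They do not constrain a student that knows the entire ensemble and chooses its features freely, which is what our lower bound does.

The lower bound borrows three ideas:

- Fisher information can be tracked through a linear map or a bottleneck [14, 15].
- The Gaussian kernel is positive definite on Hilbert space [16].
- Stability under small noise forces some stability under large noise, as in the hashing lower bound of O'Donnell, Wu and Zhou [17].

## 3 The Proposed Construction

### 3.1 Block ensemble

Arrange $NR$ input coordinates as $x_{ij}$, with $i\le N$ and $j\le R$. Any remaining coordinates of the test inputs are set to zero. Define
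$$f_i(x)=\frac13\Big(\frac1R\sum_{j=1}^R|x_{ij}|-\frac5{24}\Big).$$
Since $|t|=t_++(-t)_+$, the path norm of $f_i$ is at most $(2+5/24)/3<1$. Let $\Pi_{N,R}$ be uniform on the $2N$ networks $\pm f_i$. Then
$$\mu_*=0,\qquad \Sigma_*(x,x')=\frac1N\sum_{i=1}^Nf_i(x)f_i(x').$$
Different members attend to different parts of the input, and each averages many weak features.

### 3.2 Choice of test batches

Let $\omega_1,\dots,\omega_N$ be uniform angles in $\mathbb R/2\pi\mathbb Z$. Let the $\xi_{ij}$ have density $\rho(t)=\frac{15}{16}(1-t^2)_+^2$. Take all these variables to be independent, and put
$$X_{ij}=s(\omega_i)\,\xi_{ij},\qquad s(t)=\frac{2+\cos t}3 .$$
Write $P$ for the law of $X$. We generate a second input $X'$ from fresh variables $\xi'$ and from angles $\omega'$ chosen in one of three ways.

- Under $Q_1$, $\omega'=\omega$.
- Under $Q_2$, $\omega'=\omega+\zeta$, where the $\zeta_i$ are independent $\mathcal N(0,2\log2)$ variables.
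- Under $Q_3$, $\omega'$ is an independent copy of $\omega$.

The batch distribution $\nu_k$ is the equal mixture of three components. For $j=1,2$, the $j$-th component draws $(X,X')\sim Q_j$ and then draws $k$ points independently and uniformly from $\{X,X'\}$. This is the dyadic sampling of [6], with correlated anchors. The third component is $P^{\otimes k}$.

### 3.3 Why narrow students fail

We give an informal outline here and the proof in Appendix A. Take $\epsilon=k/R$ and $R\le N\le R^2$.

The test $Q_2$ forces $\Phi(X)$ to be close to a linear function of $(\cos\omega_i)_i$. The test $Q_3$ forces this linear function to involve a constant fraction of the $N$ blocks. A student of width $W$ has only $O(W/N)$ Fisher information about a typical angle. Its loading therefore fluctuates, by about $N/W$ in squared norm, even when $\omega$ is fixed.

In a covariance of the form $\langle\Phi(x),\Phi(x')\rangle$, this fluctuation cannot be subtracted. It appears as spurious uncertainty about $f(X)-f(X')$ under $Q_1$, where the true variance is $O(1/R)$. Hence $W\gtrsim NR$.

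### 3.4 A matching student

Given teachers $f^{(1)},\dots,f^{(J)}$, normalize their nodes so that $\|w_l\|_1+|b_l|=1$. A *sampled node* of a teacher equals $\operatorname{sign}(a_l)(w_l^\top x+b_l)_+$ with probability $|a_l|$, and equals zero with the remaining probability. It is bounded by one, and its mean is the teacher.

Let $\bar g_i$ be the average of $r$ sampled nodes of $f^{(i)}$, with all draws independent. Set
$$\hat\mu=\frac1J\sum_{i=1}^J\bar g_i,\qquad \hat\Phi=\frac1{\sqrt J}\big(\bar g_i-\hat\mu\big)_{i\le J}.\tag{1}$$
This is a one-hidden-layer DLF model with $Jr$ nodes, $J$ factors and weights in $[-1,1]$. Balancing its bias and variance gives $J\asymp W^{2/3}$ and $r\asymp W^{1/3}$.

### 3.5 Comparison with other predictors

**Comparison with one-to-one distillation.** The student (1) compresses each teacher separately. Since its width is optimal, sharing a body saves at most a constant factor in the worst case. The block ensemble has only $2NR+1$ distinct hidden nodes, so it is incompressible up to a constant at error $k/R$. For $R\le N\le R^2$, the required width is proportional to the ensemble size. This limits the advantage described in [5, Appendix D.5].

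**Comparison with batchwise prediction.** A predictor could instead form a bias-corrected covariance matrix for each batch and project it onto the positive semidefinite cone. It then needs only $O((k/\epsilon)^2)$ linear features. Its prediction at $x_1$, however, may change with $x_2$. Thus a narrow first layer carries enough information about the covariance, and the additional width is the cost of consistency across batches.

## 4 Application to non-Gaussian students

A richer latent distribution does not remove the obstruction. Call a random function $g(x)=\Psi(Ux,Z)$ a *generative student* of width $W$ if $U\in\mathbb R^{W\times d}$, $\Psi$ is Borel and real-valued, and $Z$ is uniform on $[0,1]$. Every random vector is a Borel function of such a $Z$ in distribution. The class therefore includes multi-head networks [3] and generators that receive their noise as an additional input.

Let $\bar p_{g|\mathcal D}$ be the law of $(g(x_u))_{u\le k}$ plus independent standard Gaussian noise. Define $\bar p_{\Pi|\mathcal D}$ in the same way from $f\sim\Pi$. The latter is the ensemble's exact predictive distribution. Theorem A.4 shows that, for $k=2$ and $d$ at least a constant multiple of $W$, the best worst-case squared Hellinger error between these laws is again of order $W^{-2/3}$.

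## 5 Conclusion

For shallow ReLU teachers of unit path norm and unit noise, preserving the Gaussian joint law on $k\ge2$ inputs takes width $\Theta((k/\epsilon)^3)$ in the worst case. The DLF model attains this order. Neither depth nor additional latent factors improves it.

Several questions remain. First, the hard examples have input dimension proportional to the width, and we have not optimized the constants. Smaller dimensions may allow faster rates. Second, $\nu_k$ is a mixture of product measures, so every narrow student fails on independent inputs from *some* distribution. We do not prove the cubic bound for independent inputs from a distribution known at distillation time. Third, width counts the linear features that are evaluated. An architecture that generates many features from few stored parameters can still save memory.

# Appendix

## A Theoretical results

**Notation.** We write $[N]=\{1,\dots,N\}$. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve positive absolute constants. Hilbert spaces are real and separable, with norm $\|\cdot\|$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a kernel $K$, its Gram matrix on a batch is $K_{\mathcal D}$, and its norm in $L^2(P\otimes P)$ is $\|K\|_P$.

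We use that $h^2\le\min\{2,\mathrm{KL}\}$, and that $h$ does not increase when the same map is applied to both laws. In particular, $h$ does not increase on passing to a sub-batch.

We also use the Hanson–Wright inequality [18, Theorem 1.1]. If $z$ has independent coordinates with mean zero, variance one and absolute value at most $3$, then for every matrix $V$ and $u>0$,
$$\Pr\big(|z^\top Vz-\operatorname{tr}V|>u\big)\le2\exp\big(-c\min\{u^2/\|V\|_F^2,\ u/\|V\|_2\}\big).\tag{2}$$

### A.1 Problem formulation

A distillation rule receives the weights of $n$ independent teachers $f^{(1)},\dots,f^{(n)}\sim\Pi$. It may be randomized, and it returns a Gaussian student of width $W$ and latent dimension $q$. The minimax risk on batches of size $k$ is
$$\mathcal R_{d,k}(n,q,W)=\sup_\nu\ \inf_{\text{rules}}\ \sup_\Pi\ \mathbb E\,\mathcal L(\hat\mu,\hat\Phi;\Pi,\nu).$$
In particular, the rule may know $\nu$.

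The *likelihood rule* maximizes
$$\frac1n\sum_{i=1}^n\mathbb E_{\mathcal D\sim\nu,\ v\sim\mathcal N_k(0,\mathbb I_k)}\log p_{\mu,\Phi|\mathcal D}\big(f^{(i)}(\mathcal D)+v\big)$$
over one-hidden-layer ReLU DLF models with $W$ nodes, $q$ factors and weights in $[-1,1]$. This is Gaussian distillation with unlimited design batches and exact optimization.

### A.2 Results

**Theorem A.1 (Width and ensemble size).** *There are absolute constants $c_1,\epsilon_0\in(0,1)$ with the following property. Let $k\ge2$, $R$, $N$ and $d$ be positive integers with*
$$\epsilon:=k/R\le\epsilon_0,\qquad R\le N\le R^2,\qquad d\ge NR .$$

*(i) Every Gaussian student with $\mathcal L(\mu,\Phi;\Pi_{N,R},\nu_k)\le\epsilon^2$ has width at least $c_1NR$, even if $q=\infty$.*

*(ii) For every ensemble of $2N$ networks in $\mathcal B_d$ and every $\nu$, some one-hidden-layer DLF model with $50NR$ nodes and $2N$ factors has loss at most $\epsilon^2$.*

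Taking $N=R^2$ gives the lower bound $c_1(k/\epsilon)^3$.

**Theorem A.2 (Minimax risk).** *There is an absolute constant $C_1$ such that, for all positive integers $n,q,W$, all $k\ge2$ and all $d\ge C_1W$,*
$$\mathcal R_{d,k}(n,q,W)\asymp\min\big\{1,\ k^2\big(n^{-1}+q^{-1}+W^{-2/3}\big)\big\}.$$
*The upper bound holds for every $d$. It is attained both by (1), which does not use $\nu$, and by the likelihood rule.*

**Theorem A.3 (Single inputs and batchwise prediction).** *Let $W\ge2$, and let $d$ be arbitrary.*

*(i) $\mathcal R_{d,1}(n,1,W)\lesssim n^{-1}+W^{-1}$.*

*(ii) For every $k$, one can construct from $n$ teachers a matrix $U\in\mathbb R^{W\times d}$ and Gaussian laws $\hat p_{\mathcal D}$, depending on $\mathcal D$ only through $(Ux_1,\dots,Ux_k)$, such that for every $\Pi$ and $\mathcal D$,*
$$\mathbb E\,h^2(p_{*|\mathcal D},\hat p_{\mathcal D})\lesssim k^2(n^{-1}+W^{-1}).$$

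**Theorem A.4 (Non-Gaussian students).** *There is an absolute constant $C_2$ such that, for $k=2$, $W\ge1$ and $d\ge C_2W$,*
$$\sup_{\Pi,\nu}\ \inf_g\ \mathbb E_{\mathcal D\sim\nu}\,h^2(\bar p_{\Pi|\mathcal D},\bar p_{g|\mathcal D})\asymp W^{-2/3},$$
*where $g$ ranges over generative students of width $W$.*

### A.3 Auxiliary lemmas

The first lemma collects standard Gaussian estimates; see [19] for related bounds.

**Lemma A.5.** *Let $p=\mathcal N(b,K+\mathbb I)$ and $p'=\mathcal N(b',K'+\mathbb I)$, where $K$ and $K'$ are positive semidefinite. Then*
$$\frac1{20}\min\Big\{1,\frac{\|K-K'\|_F^2}{(1+\|K\|_2)^2}\Big\}\le h^2(p,p')\le\mathrm{KL}(p\|p')\le\frac{\|b-b'\|^2+\|K-K'\|_F^2}2 .$$

*Proof.* Put $S=K+\mathbb I$ and $S'=K'+\mathbb I$. The mean term of the divergence is at most $\|b-b'\|^2/2$. The covariance term is at most its symmetrization, which equals $\frac12\|S^{-1/2}(S-S')S'^{-1/2}\|_F^2$. This proves the upper bound.

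Let $\lambda_j$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$, and put $t_j=(\lambda_j-1)/(\lambda_j+1)$. The formula for the Gaussian affinity gives
$$\int\sqrt{pp'}\le\frac{|S|^{1/4}|S'|^{1/4}}{|(S+S')/2|^{1/2}}=\prod_j(1-t_j^2)^{1/4}\le e^{-\sum_jt_j^2/4}.$$
We have $t_j^2\ge\min\{1,(\lambda_j-1)^2\}/9$ and $\sum_j(\lambda_j-1)^2\ge\|K-K'\|_F^2/\|S\|_2^2$. The lower bound follows because $2(1-e^{-y/36})\ge y/20$ on $[0,1]$. ∎

A bounded loss does not control moments of $\Phi$, so we clip it. Put
$$\tilde\Phi=\frac{\Phi}{\max\{1,\|\Phi\|\}},\qquad\tilde K(x,x')=\langle\tilde\Phi(x),\tilde\Phi(x')\rangle .$$
Clipping is the projection onto the unit ball, so it does not increase distances.

**Lemma A.6.** *Let $\Pi$ be an ensemble with covariance $K=\Sigma_*$. For every Gaussian student and every batch,*
$$h^2(p_{*|\mathcal D},p_{\mu,\Phi|\mathcal D})\ge\frac1{20}\min\Big\{1,\frac{\|\tilde K_{\mathcal D}-K_{\mathcal D}\|_F^2}{(1+\|K_{\mathcal D}\|_2)^4}\Big\}.\tag{3}$$
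*Moreover, let $P$ be any input distribution with $\kappa=\|K\|_P>0$, and let $\Delta=\|\tilde K-K\|_P$. For $k\ge2$,*
$$\mathcal L(\mu,\Phi;\Pi,P^{\otimes k})\gtrsim\min\{1,\ k^2\Delta^2,\ \Delta^2/\kappa^2\}.\tag{4}$$

*Proof.* Fix a batch and omit it from the notation. Let $\hat K$ be the Gram matrix of $\Phi$, and let $D$ be diagonal with entries $1/\max\{1,\|\Phi(x_u)\|\}$. Since $K_{uu}\le1$, we have $1-D_{uu}\le|\hat K_{uu}-K_{uu}|/2$. The identity
$$\tilde K-K=D(\hat K-K)D+(D-\mathbb I)KD+K(D-\mathbb I)$$
gives $\|\tilde K-K\|_F\le(1+\|K\|_2)\|\hat K-K\|_F$. Lemma A.5 now yields (3).

For (4), assume $\Delta>0$. Put $\tau=\|\tilde K\|_P+\kappa\le2$, and keep the first $l=\min\{k,\lfloor4/\tau\rfloor\}\ge2$ inputs. Define
$$Z=\sum_{u\ne v}(\tilde K-K)^2(X_u,X_v),\qquad Y=\sum_{u\ne v}(\tilde K^2+K^2)(X_u,X_v).$$
Then $Z\le2Y$ and $(1+\|K_{\mathcal D}\|_2)^2\le(2+\sqrt Y)^2\le5(1+Y)$. By (3),
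$$h^2\ge\frac{Z}{500(1+Y)^2}.$$

Each of $K$ and $\tilde K$ has the form $K_0(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi\|\le1$. The operator $T=\mathbb E[\phi(X)\otimes\phi(X)]$ has Hilbert–Schmidt norm $\|K_0\|_P$. Hence, for every $x$,
$$\mathbb E\,K_0(x,X)^2=\langle\phi(x),T\phi(x)\rangle\le\|K_0\|_P .$$
Split the pairs in $Y$ according to whether they share two, one or no indices with $\{u,v\}$. This gives
$$\mathbb E[Y\mid X_u,X_v]\le4+4l\tau+l^2\tau^2\le36,$$
and so $\mathbb E[ZY]\le36\,\mathbb EZ$. Jensen's inequality, under the law with density $Z/\mathbb EZ$, gives
$$\mathbb E\frac Z{(1+Y)^2}\ge\frac{\mathbb EZ}{37^2}=\frac{l(l-1)\Delta^2}{37^2}.$$
Finally, $l\ge\min\{k,2/\tau\}$ and $\tau\le\Delta+2\kappa$, which proves (4). ∎

The next two lemmas concern the inputs of Section 3.2. Let $B$ be an orthogonal projection on $\mathbb R^{NR}$ of rank at most $W$, and let $E_i$ be the coordinate projection onto block $i$. The *leverage* of that block is $\ell_i=\operatorname{tr}(BE_i)$. The leverages are nonnegative, and their sum is at most $W$.

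**Lemma A.7.** *Let $F$ be a Borel map from $\mathbb R^{NR}$ to a Hilbert space, with $\|F\|\le1$ and $F(x)=F(Bx)$. Then $G(\omega)=\mathbb E[F(X)\mid\omega]$ is continuously differentiable. For every nonempty $I\subset[N]$ and every $\omega$,*
$$\sum_{i\in I}\|\partial_iG(\omega)\|^2\le90\max_{i\in I}\ell_i .$$

*Proof.* Index the coordinates by $\alpha=(i,j)$, and put $s_\alpha=s(\omega_i)\in[1/3,1]$. The conditional density of $X$ is $p_\omega(x)=\prod_\alpha s_\alpha^{-1}\rho(x_\alpha/s_\alpha)$. It is continuously differentiable in $(\omega,x)$ and supported in the cube, so we may differentiate under the integral. Direct differentiation gives
$$\partial_{\omega_i}p_\omega=-\frac{s'(\omega_i)}{s(\omega_i)}\operatorname{div}(p_\omega E_ix),\qquad|s'/s|\le1 .$$

The vector field $p_\omega(\mathbb I-B)E_ix$ is compactly supported and tangent to $\ker B$. Its divergence integrates to zero on each translate of $\ker B$, and $F$ is constant on each translate. We may therefore replace $E_ix$ by $BE_ix$ when integrating against $F$:
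$$\partial_iG=-\frac{s'(\omega_i)}{s(\omega_i)}\,\mathbb E[F(X)S_i\mid\omega],\qquad S_i=\frac{\operatorname{div}(p_\omega BE_ix)}{p_\omega}(X).$$

Fix $\omega$. For $u\in\mathbb R^I$, let $D=\sum_{i\in I}u_iE_i$ and $M_{\alpha\beta}=(BD)_{\alpha\beta}\,s_\beta/s_\alpha$. With $\psi_\alpha=(\rho'/\rho)(\xi_\alpha)$,
$$\sum_{i\in I}u_iS_i=\sum_\alpha M_{\alpha\alpha}(\psi_\alpha\xi_\alpha+1)+\sum_{\alpha<\beta}\big(M_{\alpha\beta}\psi_\alpha\xi_\beta+M_{\beta\alpha}\psi_\beta\xi_\alpha\big).$$
Here $\mathbb E\psi_\alpha=\mathbb E\xi_\alpha=0$, $\mathbb E\psi_\alpha\xi_\alpha=-1$, $\mathbb E\psi_\alpha^2=10$, $\mathbb E\xi_\alpha^2=1/7$ and $|\xi_\alpha|\le1$. Each summand has mean zero in each variable on which it depends, so the summands are orthogonal. Consequently,
$$\mathbb E\Big(\sum_{i\in I}u_iS_i\Big)^2\le10\|M\|_F^2\le90\|BD\|_F^2=90\sum_{i\in I}u_i^2\ell_i .$$

By duality, every square-integrable scalar $\varphi$ satisfies
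$$\sum_{i\in I}(\mathbb E\,\varphi S_i)^2\le90\max_{i\in I}\ell_i\cdot\mathbb E\varphi^2 .$$
Summing over the coordinates of $F$ in an orthonormal basis completes the proof. ∎

We next recall the cosine expansion. Put $e_0=1$ and $e_j(t)=\sqrt2\cos(jt)$ for $j\ge1$. A square-integrable Hilbert-valued function of $\omega$ that is even in every coordinate can be written as
$$G(\omega)=\sum_{m\in\mathbb N_0^N}G_m\prod_ie_{m_i}(\omega_i).$$
For $I\subset[N]$, let $|m|_I^2=\sum_{i\in I}m_i^2$. Let $\omega^I$ be obtained from $\omega$ by adding $\zeta_i$ in the coordinates $i\in I$. Since $\mathbb E\cos(j\zeta_i)=2^{-j^2}$,
$$\mathbb E\langle G(\omega),G(\omega^I)\rangle=\sum_m2^{-|m|_I^2}\|G_m\|^2,\qquad\sum_{i\in I}\mathbb E\|\partial_iG\|^2=\sum_m|m|_I^2\|G_m\|^2.\tag{5}$$
The second identity assumes that $G$ is continuously differentiable. All conditional expectations expanded below are even in every coordinate, because they depend on $\omega$ only through the $\cos\omega_i$.

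The following lemma is the core of the lower bound. Its third hypothesis is required only with probability $1/2$, which is what allows the sharp dependence on $k$.

**Lemma A.8.** *Let $\eta=10^{-5}$. For every $A\ge1$ there are $c_A,R_A>0$ such that the following holds whenever $N\ge R\ge R_A$. Let $\Phi$ be a Borel map from $\mathbb R^{NR}$ to a Hilbert space, with $\Phi(x)=\Phi(Bx)$. Suppose that*

*(a) $\mathbb E\|\Phi(X)\|^2\le1+\eta$ and $\mathbb E_{Q_2}\langle\Phi(X),\Phi(X')\rangle\ge\frac12-\eta$;*

*(b) $\mathbb E_{Q_3}\langle\Phi(X),\Phi(X')\rangle^2\le A/N$;*

*(c) $Q_1\big(\|\Phi(X)-\Phi(X')\|^2\le A/R\big)\ge\frac12$.*

*Then $W\ge c_ANR$.*

*Proof.* We bound one correlation from below and from above, in four steps.

**Step 1: The loading is nearly linear.** Define
$$v_i=\mathbb E[e_1(\omega_i)\Phi(X)],\qquad V=(\langle v_i,v_j\rangle)_{i,j},\qquad L(\omega)=\sum_ie_1(\omega_i)v_i .$$
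By (b), $\|\mathbb E\Phi(X)\|^2\le\sqrt{A/N}$, which is at most $\eta$ if $R_A$ is large. Apply (5) to $\mathbb E[\Phi(X)\mid\omega]$ with $I=[N]$. Together with (a), it gives
$$\tfrac12-\eta\le\eta+\tfrac12\operatorname{tr}V+\tfrac14(1+\eta-\operatorname{tr}V).$$
Thus $\operatorname{tr}V\ge1-9\eta$, and
$$\mathbb E\|\Phi(X)-L(\omega)\|^2=\mathbb E\|\Phi(X)\|^2-\operatorname{tr}V\le10\eta .$$
By Markov's inequality, the event $\mathcal E=\{\|\Phi(X)-L(\omega)\|\le0.1\}$ has probability at least $0.99$.

The entry $V_{ij}$ is the coefficient of $\langle\Phi(X),\Phi(X')\rangle$ on $e_1(\omega_i)e_1(\omega_j')$ in $L^2(Q_3)$. Bessel's inequality and (b) therefore give $\|V\|_F^2\le A/N$.

**Step 2: Blocks of small leverage move the linear part.** Put $t=16AW/N$ and $I=\{i:\ell_i\le t\}$. At most $N/(16A)$ indices lie outside $I$. By Cauchy–Schwarz, $\sum_{i\notin I}V_{ii}\le1/4$. Hence the principal submatrix $V_I$ has trace at least $0.74$.

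Obtain $V'$ from $V_I$ by setting all eigenvalues above $5A/N$ to zero. These eigenvalues sum to at most $\|V\|_F^2/(5A/N)\le1/5$. Therefore
$$\operatorname{tr}V'\ge0.54,\qquad\|V'\|_2\le5A/N,\qquad\|V'\|_F^2\le A/N .$$

The variables $z_i=e_1(\omega_i)-e_1(\omega_i+\zeta_i)$, $i\in I$, are independent. They have mean zero and variance one, and $|z_i|\le2\sqrt2$. Moreover, $\|L(\omega)-L(\omega^I)\|^2=z^\top V_Iz\ge z^\top V'z$. By (2),
$$\Pr\big(\|L(\omega)-L(\omega^I)\|\le\tfrac12\big)\le2e^{-cN/A}.\tag{6}$$

**Step 3: A Gaussian transform of the loading has low frequency.** Put $\lambda=R/A$ and
$$\Gamma(u)=e^{-\lambda\|u\|^2}\bigoplus_{j\ge0}\sqrt{(2\lambda)^j/j!}\;u^{\otimes j}.$$
Then $\langle\Gamma(u),\Gamma(u')\rangle=e^{-\lambda\|u-u'\|^2}$. Define
$$G(\omega)=\mathbb E[\Gamma(\Phi(X))\mid\omega],\qquad G^{\mathcal E}(\omega)=\mathbb E[\Gamma(\Phi(X))\mathbf 1_{\mathcal E}\mid\omega].$$
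By (c),
$$\mathbb E\|G\|^2=\mathbb E_{Q_1}e^{-\lambda\|\Phi(X)-\Phi(X')\|^2}\ge\frac1{2e}>0.4^2 .$$

Lemma A.7 and (5) give $\sum_m|m|_I^2\|G_m\|^2\le90t$. So the part of $G$ with $|m|_I^2>9000t$ has $L^2$ norm at most $0.1$. Also, $G-G^{\mathcal E}$ has $L^2$ norm at most $\Pr(\mathcal E^c)^{1/2}\le0.1$.

It follows that the part of $G^{\mathcal E}$ with $|m|_I^2\le9000t$ has $L^2$ norm at least $0.2$. By (5),
$$\mathbb E\langle G^{\mathcal E}(\omega),G^{\mathcal E}(\omega^I)\rangle\ge0.04\cdot2^{-9000t}.\tag{7}$$

**Step 4: Comparing the two estimates.** Generate $X^I$ from $\omega^I$ with fresh variables $\xi$. Let $\mathcal E^I$ be the event $\mathcal E$ for $(\omega^I,X^I)$. The left side of (7) equals
$$\mathbb E\big[e^{-\lambda\|\Phi(X)-\Phi(X^I)\|^2}\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E^I}\big].$$
On $\mathcal E\cap\mathcal E^I$, either the event in (6) occurs or $\|\Phi(X)-\Phi(X^I)\|\ge0.3$. Therefore
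$$0.04\cdot2^{-9000t}\le2e^{-cN/A}+e^{-0.09R/A}.$$
Since $N\ge R$, this forces $t\gtrsim R/A$ once $R_A$ is large. Thus $W=tN/(16A)\gtrsim NR/A^2$. ∎

Finally, we record the errors of the sampled student.

**Lemma A.9.** *At any fixed inputs, the mean and covariance of the student (1) differ from those of the ensemble $\{f^{(1)},\dots,f^{(J)}\}$ by at most $(Jr)^{-1/2}$ and $r^{-1}+4(Jr)^{-1/2}$, respectively, in root mean square.*

*If the $f^{(i)}$ are independent draws from $\Pi$, the mean and covariance of that ensemble differ from $\mu_*$ and $\Sigma_*$ by at most $J^{-1/2}$ and $3J^{-1/2}$, respectively, in root mean square.*

*Proof.* Given the teachers, $\bar g_i(x)$ is unbiased, is bounded by one and has variance at most $1/r$. As an estimate of $f^{(i)}(x)f^{(i)}(x')$, the product $\bar g_i(x)\bar g_i(x')$ has bias at most $1/r$ in absolute value and variance at most $4/r$.

Averaging over $i$ gives errors $(Jr)^{-1/2}$ for the mean and $r^{-1}+2(Jr)^{-1/2}$ for the second moment. Subtracting the product of the means adds at most twice the error of the mean. The second statement follows in the same way, since both empirical moments are unbiased with variance at most $1/J$. ∎

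### A.4 Proofs

We first compute the moments of the block ensemble. Put $a=5/(144\sqrt2)$. Since $\mathbb E|\xi_{ij}|=5/16$ and $|X_{ij}|\in[0,1]$,
$$\mathbb E[f_i(X)\mid\omega]=a\,e_1(\omega_i),\qquad\operatorname{Var}(f_i(X)\mid\omega)\le\frac1{36R}.$$
Under $P$, the $f_i(X)$ are independent and centered. Hence $K=\Sigma_*$ satisfies
$$\begin{gathered}\mathbb E\,K(X,X)\le a^2+\frac1{36R},\qquad\mathbb E_{Q_2}K(X,X')=\frac{a^2}2,\qquad0<\|K\|_P^2\le\frac1N,\\ \mathbb E_{Q_1}\big(f_i(X)-f_i(X')\big)^2\le\frac1{18R}.\end{gathered}\tag{8}$$
For a student with matrix $U$, we restrict $U$ to the $NR$ active coordinates and take $B$ to be the projection onto its row space.

#### Proof of Theorem A.1

For (i), suppose that the loss is at most $\epsilon^2$. We check the hypotheses of Lemma A.8 for $\tilde\Phi/a$.

Put $l=\lceil k/8\rceil$. In a dyadic batch, both anchors appear at least $l$ times with probability at least $1/2$. For $k\le8$, the probability is $1-2^{1-k}$. For $k>8$, it is at least $1-16/(9k)$ by Chebyshev's inequality. This event is independent of the anchors.

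Let $H$ be the Hellinger distance between target and student on the batch consisting of $l$ copies of $X$ and $l$ copies of $X'$. Each component of $\nu_k$ has weight $1/3$, so
$$\mathbb E_{Q_1}H^2\le6\epsilon^2,\qquad\mathbb E_{Q_2}H^2\le6\epsilon^2,\qquad\mathcal L(\mu,\Phi;\Pi_{N,R},P^{\otimes k})\le3\epsilon^2.\tag{9}$$

**Checking (a).** On the sub-batch $\mathcal D=(X,X')$, we have $\|K_{\mathcal D}\|_2\le2$ and $\|\tilde K_{\mathcal D}-K_{\mathcal D}\|_F^2\le16$. By (3), every entry of $\tilde K_{\mathcal D}-K_{\mathcal D}$ is at most $\sqrt{1620}\,H\le41H$ in absolute value. By (8) and (9),
$$\mathbb E\|\tilde\Phi(X)\|^2\le a^2+\frac1{36R}+101\epsilon,\qquad\mathbb E_{Q_2}\tilde K(X,X')\ge\frac{a^2}2-101\epsilon .$$
Since $1/R\le\epsilon$, hypothesis (a) holds if $\epsilon_0$ is small.

**Checking (b).** By (4), (8) and (9), $\min\{1,k^2\Delta^2,N\Delta^2\}\lesssim\epsilon^2$. If $\epsilon_0$ is small, the minimum is not its first term. Hence
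$$\Delta^2\lesssim\max\{R^{-2},N^{-1}\}=N^{-1}.$$
It follows that $\|\tilde K\|_P^2\le(\Delta+\|K\|_P)^2\lesssim1/N$.

**Checking (c).** Project the $2l$ responses onto the unit vector $(2l)^{-1/2}(1,\dots,1,-1,\dots,-1)$. The target and student variances become $1+T_*$ and $1+T$, where
$$T_*=\frac l{2N}\sum_i\big(f_i(X)-f_i(X')\big)^2,\qquad T=\frac l2\|\Phi(X)-\Phi(X')\|^2 .$$
By (8), $\mathbb E_{Q_1}T_*\le\epsilon/36$. By Markov's inequality, both $T_*\le\epsilon$ and $H^2\le20\epsilon^2$ hold with $Q_1$-probability at least $1-1/36-3/10>1/2$.

On this event, Lemma A.5 gives $\min\{1,(T-T_*)^2/4\}\le400\epsilon^2$. If $\epsilon_0<1/20$, then $T\le41\epsilon$, and so
$$\|\tilde\Phi(X)-\tilde\Phi(X')\|^2\le\frac{82\epsilon}l\le\frac{656}R .$$

**Conclusion.** Hypotheses (a)–(c) hold with an absolute constant $A$, which does not change when $\epsilon_0$ is decreased. Decrease $\epsilon_0$ so that $R\ge2/\epsilon_0\ge R_A$. Lemma A.8 proves (i).

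For (ii), use (1) with all $J=2N$ members and $r=25R$. Then $Jr\ge50R^2$, so both errors in the first part of Lemma A.9 are at most $1/R$. By Lemma A.5, the expected loss is at most $(k+k^2)/(2R^2)\le\epsilon^2$. Some realization of the sampled nodes attains this bound. ∎

#### Proof of Theorem A.2

**Upper bound.** Use (1) with $J=\min\{n,q,\lfloor W^{2/3}\rfloor\}$ and $r=\lfloor W^{1/3}\rfloor$. For every batch, Lemmas A.5 and A.9 give
$$\mathbb E\,\mathrm{KL}(p_{*|\mathcal D}\,\|\,p_{\hat\mu,\hat\Phi|\mathcal D})\lesssim k^2(J^{-1}+r^{-2})\lesssim k^2(n^{-1}+q^{-1}+W^{-2/3}).\tag{10}$$
Together with $h^2\le\min\{2,\mathrm{KL}\}$, this proves the upper bound.

For the likelihood rule, let $p_{n|\mathcal D}$ be the Gaussian target of the observed ensemble. A Gaussian log-density is quadratic, so the rule minimizes $\mathbb E_\nu\mathrm{KL}(p_{n|\mathcal D}\|p_{\mu,\Phi|\mathcal D})$.

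Apply (10) with the observed ensemble as teacher law, drawing $q$ teachers from it. This shows that the minimum is $O(k^2(q^{-1}+W^{-2/3}))$. Lemmas A.5 and A.9 also give $\mathbb E\,h^2(p_{*|\mathcal D},p_{n|\mathcal D})\lesssim k^2/n$. The triangle inequality for $h$ gives the claim.

**Lower bound in $W$.** Put
$$R=\big\lceil\max\{2/\epsilon_0,\,(2W/c_1)^{1/3}\}\big\rceil,\qquad N=R^2,\qquad k'=\min\{k,\lfloor\epsilon_0R\rfloor\}\ge2 .$$
Then $R\asymp W^{1/3}$ and $W<c_1NR$. Also $NR\le d$ if $C_1$ is large.

Draw a batch from $\nu_{k'}$ and append $k-k'$ copies of the origin. By Theorem A.1, every student of width $W$ has loss greater than $(k'/R)^2\gtrsim\min\{1,k^2W^{-2/3}\}$.

**Lower bound in $n$ and $q$.** Put $M=2\min\{n,q\}$. It remains to prove a lower bound of order $\min\{1,k^2/M\}$. If $M>2W$, the preceding step already gives it. Otherwise $d\ge2M$, provided $C_1\ge4$.

Label $2M$ coordinates as $x_{j1},x_{j2}$ for $j\in[M]$, and now let $P$ be uniform on $\{\pm1\}^d$. For $b\in\{1,2\}^M$, let $\Pi_b$ be uniform on the networks $\pm x_{j,b_j}/2$, which lie in $\mathcal B_d$. Its covariance is
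$$K_b(x,x')=\frac1{4M}\sum_jx_{j,b_j}x'_{j,b_j},\qquad\text{with}\quad\kappa^2=\frac1{16M}.$$
By (4), it suffices to show that $\Delta^2\gtrsim1/M$ with probability at least $1/2$ when $b$ is uniform.

Suppose first that $M=2q$. The integral operator of $K_b$ has $M$ eigenvalues equal to $1/(4M)$, and that of $\tilde K$ has rank at most $q$. The Eckart–Young theorem gives $\Delta^2\ge(M-q)/(16M^2)=1/(32M)$.

Suppose next that $M=2n$. Condition on the observed teachers and on the randomness of the rule. At least $M/2$ of the $b_j$ are unobserved, and these remain independent and uniform. With $\gamma_j=\mathbb E_{P\otimes P}[\tilde K(X,X')X_{j1}X'_{j1}]$, Bessel's inequality gives
$$\Delta^2\ge\sum_j\Big(\gamma_j-\frac{\mathbf 1\{b_j=1\}}{4M}\Big)^2 .$$
For each unobserved $j$, at least one of the two values of $b_j$ makes the $j$-th term at least $(8M)^{-2}$. With probability at least $1/2$, this happens for at least half of the unobserved indices. In that case $\Delta^2\ge1/(256M)$. ∎

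#### Proof of Theorem A.3

Put $J=\lfloor W/2\rfloor$. Independently for each $j\le J$, choose an observed teacher uniformly and draw two independent sampled nodes $g_j,g_j'$ from it. Let the rows of $U$ be the input weights of these nodes. Define
$$\hat\mu=\frac1J\sum_jg_j,\qquad\hat C(x,x')=\frac1{2J}\sum_j\big(g_j(x)g_j'(x')+g_j'(x)g_j(x')\big)-\hat\mu(x)\hat\mu(x').$$

Given the teachers, the two averages have bounded independent terms. They are unbiased for the first and second moments of the observed ensemble. As in Lemma A.9, $\hat\mu(x)$ and $\hat C(x,x')$ estimate $\mu_*(x)$ and $\Sigma_*(x,x')$ with mean squared error $O(n^{-1}+W^{-1})$.

Let $\hat C_{\mathcal D}^+$ be the Frobenius projection of $\hat C_{\mathcal D}$ onto the positive semidefinite cone. This projection does not increase the distance to $\Sigma_{*|\mathcal D}$. Lemma A.5, applied to $\hat p_{\mathcal D}=\mathcal N(\hat\mu_{\mathcal D},\hat C_{\mathcal D}^++\mathbb I_k)$, proves (ii).

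When $k=1$, this predictor is the Gaussian student with $q=1$ and $\Phi(x)=\sqrt{\hat C(x,x)_+}$. This proves (i). ∎

#### Proof of Theorem A.4

**Upper bound.** Draw $J=\lfloor W^{2/3}\rfloor$ teachers from $\Pi$, and form $\bar g_1,\dots,\bar g_J$ with $r=\lfloor W^{1/3}\rfloor$. Let $g$ be uniform on these functions. It is a generative student of width at most $W$.

Fix a pair of inputs. Write $p$ and $\hat p$ for the two predictive densities, and $\varphi$ for the standard Gaussian density on $\mathbb R^2$. For $t\in[-1,1]^2$,
$$\varphi(y)e^{-\|y\|_1-1}\le\varphi(y-t)\le\varphi(y)e^{\|y\|_1},\qquad\|\nabla_t^2\varphi(y-t)\|_2\lesssim\varphi(y)e^{2\|y\|_1}.$$

Expand $\varphi(y-\bar g_i(\mathcal D))$ to second order around $f^{(i)}(\mathcal D)$. The linear term has conditional mean zero, so
$$|\mathbb E\hat p(y)-p(y)|\lesssim\varphi(y)e^{2\|y\|_1}/r .$$
By independence, $\operatorname{Var}\hat p(y)\le\varphi(y)^2e^{2\|y\|_1}/J$. Therefore
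$$\mathbb E\,h^2(p,\hat p)\le\int\frac{\mathbb E(\hat p-p)^2}p\lesssim(r^{-2}+J^{-1})\int\varphi(y)e^{5\|y\|_1}dy\lesssim W^{-2/3}.$$
Averaging over $\nu$ and choosing a realization gives the upper bound.

**Lower bound.** Use $\Pi_{N,R}$ with $N=R^2$, and use the batch distribution $\nu_2$. Suppose that a generative student has loss at most $R^{-2}$. Let $H$ be the Hellinger distance between the two predictive laws on $(X,X')$. As in (9), $\mathbb E_{Q_j}H^2\le6/R^2$ for $j=1,2,3$.

Put $\gamma=a\sqrt\eta$, and define
$$\Phi(x)=\frac{\sin(\gamma\Psi(Ux,\cdot))}{\gamma a}\in L^2[0,1],\qquad\Phi_*(x)=\Big(\frac{\sin(\gamma f_i(x))}{\gamma a\sqrt N}\Big)_{i\le N}.$$
If $(y_1,y_2)$ has the student's predictive law on $(x_1,x_2)$, then
$$\mathbb E[\sin(\gamma y_1)\sin(\gamma y_2)]=e^{-\gamma^2}\gamma^2a^2\langle\Phi(x_1),\Phi(x_2)\rangle,$$
$$\mathbb E\cos(2\gamma y_u)=e^{-2\gamma^2}\big(1-2\gamma^2a^2\|\Phi(x_u)\|^2\big).$$
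The same identities hold for the ensemble, with $\Phi_*$ in place of $\Phi$. The test functions are bounded, and $\int|p-p'|\le2h(p,p')$. Hence the Gram matrices of $\Phi$ and $\Phi_*$ on $(X,X')$ differ entrywise by at most $CH$. We now check the hypotheses of Lemma A.8 for $\Phi$.

For (a), note that $|\sin(\gamma t)\sin(\gamma t')/\gamma^2-tt'|\le\gamma^2/3$ when $|t|,|t'|\le1$. So the kernel of $\Phi_*$ is within $\eta/3$ of $K/a^2$. By (8), hypothesis (a) holds for large $R$.

For (b), the variables $\sin(\gamma f_i(X))/\gamma$ are independent, identically distributed and bounded by one. By symmetry, $\mathbb E\sin(\gamma ae_1(\omega_i))=0$. Their common mean $\bar m$ therefore satisfies
$$|\bar m|\le\mathbb E|f_i(X)-ae_1(\omega_i)|\le R^{-1/2}.$$
It follows that
$$\mathbb E_{Q_3}\langle\Phi(X),\Phi(X')\rangle^2\lesssim N^{-1}+\bar m^4+\mathbb E_{Q_3}H^2\lesssim N^{-1}.$$

For (c), the Lipschitz property of the sine and (8) give
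$$\mathbb E_{Q_1}\|\Phi(X)-\Phi(X')\|^2\le\frac1{18a^2R}+4C\,\mathbb E_{Q_1}H\lesssim\frac1R .$$
Markov's inequality gives (c).

Lemma A.8 now yields $W\ge cR^3$ whenever $R$ exceeds an absolute constant. Choose $R\asymp W^{1/3}$ above that constant and large enough that $W<cR^3$. For this $R$, every generative student of width $W$ has loss greater than $R^{-2}\asymp W^{-2/3}$. The construction uses $R^3\le C_2W$ coordinates, as required. ∎
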